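\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{A short convergence proof for the Gauss--Legendre approximation
of the inverse square root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denich and Novati proposed a Gauss--Legendre method for the inverse square
root of a regularly accretive operator whose numerical range lies in a sector
with vertex at $1$. They obtained the rate $(\ln n)^2/n^4$ by a chain of
asymptotic approximations. We give a short proof of this rate, with explicit
constants and for every $n\geq 2$, from one application of the maximum
principle. The free parameter of the method is chosen slightly differently,
because the original choice can miss the rate. For bounded operators the
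same argument gives exponential convergence beyond an explicit threshold
for~$n$.
\end{abstract}

\section{Introduction}

Let $\mathcal H$ be a complex Hilbert space and let $\cL$ be a regularly
accretive operator in $\mathcal H$ (see \cite{Kato}). We assume throughout
that its numerical range
$F(\cL)=\{\langle \cL u,u\rangle : u\in D(\cL),\ \|u\|=1\}$ satisfies
\begin{equation}\label{sector}
F(\cL)\subseteq \Sigma_\beta:=\{1+\rho e^{i\vartheta\pi}:\rho\geq 0,\
|\vartheta|\leq\beta\},\qquad 0\leq\beta<\tfrac12 .
\end{equation}
Then $\|(\varsigma\cI+\cL)^{-1}\|\leq(1+\varsigma)^{-1}$ for
$\varsigma\geq0$, and the inverse square root is given by Balakrishnan's
formula \cite{Bala}
\begin{equation}\label{bala}
\cL^{-1/2}=\frac1\pi\int_0^\infty
\varsigma^{-1/2}(\varsigma\cI+\cL)^{-1}d\varsigma .
\end{equation}
Denich and Novati \cite{DN} split this integral at a point $\tau>0$ and,
after a change of variable, apply the $n$-point Gauss--Legendre rule to each
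part. Their main result is that, for a suitable $\tau$ depending on $n$ and
$\beta$, the error $E_n(\cL)$ decays like $(\ln n)^2/n^4$. In explicit form
their estimate is
\begin{equation}\label{DNest}
\|E_n(\cL)\|\cong
4K\left[\frac{\ln(H_\beta n^2)}{2eC_\beta G_\beta}\right]^2n^{-4},
\end{equation}
where $K$ is Crouzeix's constant ($K=1$ if $\cL$ is self-adjoint) and
$C_\beta,G_\beta,H_\beta$ depend only on $\beta$; see (\ref{constants}).

Other rules have been applied to (\ref{bala}). Gauss--Jacobi and
Gauss--Laguerre rules are studied for self-adjoint operators in
\cite{AN1,AN2}, and sinc quadrature for regularly accretive ones in
\cite{BP}. A recent survey is \cite{survey}. The analysis in \cite{DN} starts
from Barrett's asymptotic formula \cite{Barrett} for the error caused by a
fixed pole. It then locates, approximately, the maxima of two error functions
on the boundary of the sector, and equates them by means of the Lambert
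function. The decisive poles approach the interval of integration like
$n^{-2}$, and the remainders are not estimated, so (\ref{DNest}) is not
obtained as an inequality. Rigorous bounds for Gaussian rules on ellipses can
be found in \cite{GV,Petras}. Those of Petras \cite{Petras} are uniform in
the size of the ellipse and offer another route to the rate. They rest on
fine estimates for the integration of Chebyshev polynomials, and the ellipse
has to stay away from the poles.

Here Barrett's formula is replaced by an inequality that holds for every $n$
and every pole outside the interval (Proposition~\ref{kernel}). Its proof
takes a few lines, and no maximum of the error has to be located afterwards.
For an explicit $\tau$ and all $n\geq2$ we obtain (Theorem~\ref{main})
\[
\|E_n(\cL)\|\leq K\left(c_\beta\frac{(\ln n)^2}{n^4}+\frac{4}{n^4-1}\right),
\qquad c_\beta<2 .
\]
Apart from textbook facts, we only use the numerical range inequality, which
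passes from scalars to operators as it does in \cite{DN}. If in addition
$\|\cL\|\leq M$, another choice of $\tau$ gives the second rate found in
\cite{DN},
\[
\|E_n(\cL)\|\leq c_1M^{-1/4}\exp\left(-c_2\,nM^{-1/8}\right),
\]
for $n$ beyond a threshold of order $M^{1/8}(1+\ln M)^{1/2}$
(Theorem~\ref{bounded}). The idea of choosing $\tau$ by balancing two errors
is taken from \cite{AN1,DN}.

Section~\ref{S2} describes the method and Section~\ref{S3} bounds the scalar
error. Section~\ref{S4} completes the proof of the main theorem, and
Section~\ref{S5} treats bounded operators. The two appendices are not needed
for these proofs. The first shows that, with our $\tau$, the right-hand side
of (\ref{DNest}) itself is an upper bound for all large $n$. The second shows
that this can fail with the $\tau$ of \cite{DN}.

\section{The Gauss--Legendre approximation}\label{S2}

In (\ref{bala}) put $\varsigma=\tau/y^2$ for $\varsigma>\tau$ and
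$\varsigma=\tau y^2$ for $\varsigma<\tau$. This gives
\begin{equation}\label{split}
\cL^{-1/2}=\frac{2\sqrt\tau}{\pi}\int_0^1
\left[(\tau\cI+y^2\cL)^{-1}+(\tau y^2\cI+\cL)^{-1}\right]dy .
\end{equation}
Let $y_j\in(0,1)$ and $\omega_j>0$ be the nodes and weights of the $n$-point
Gauss--Legendre rule on $[0,1]$, and let
\[
\Delta_n[f]=\int_0^1f(y)\,dy-\sum_{j=1}^n\omega_jf(y_j).
\]
The method of \cite{DN} is this rule applied to (\ref{split}), and $E_n(\cL)$
denotes its remainder. We recall that, for real $f\in C^{2n}[0,1]$,
$\Delta_n[f]$ is a positive multiple of a value of $f^{(2n)}$
\cite[Section~2.7]{DR}.

For $w\in\Omega:=\mathbb C\setminus[-1,0]$ and $\Re z>0$ define
\begin{equation}\label{defs}
k(w)=\Delta_n\!\left[\frac1{y+w}\right],\qquad
\varepsilon(z)=\Delta_n\!\left[\frac z{y^2+z^2}\right]
=\frac i2\bigl(k(iz)-k(-iz)\bigr).
\end{equation}
The error at a scalar $\lambda\in\Sigma_\beta$ is then
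\begin{equation}\label{scalar}
E_n(\lambda)=\frac{2}{\pi\sqrt\lambda}
\bigl(\varepsilon(z)+\varepsilon(1/z)\bigr),\qquad z=\sqrt{\tau/\lambda}.
\end{equation}

\section{Scalar error analysis}\label{S3}

Put $\nu=2n+1$. For $w\in\Omega$ define $s=s(w)>0$ by
\begin{equation}\label{ellipse}
\cosh s=|w|+|1+w|,\qquad\text{so that}\qquad \cosh s-1\geq|w|+\Re w .
\end{equation}
The level lines of $s$ are the ellipses with foci $-1$ and $0$, and $e^s$ is
the modulus of the inverse Joukowsky map $t+\sqrt{t^2-1}$, $t=1+2w$, which is
analytic in $\Omega$.

\begin{proposition}\label{kernel}
For every $n\geq1$ and $w\in\Omega$,
\[
|k(w)|\leq\frac{2\pi}{e^{\nu s(w)}-1}.
\]
\end{proposition}

\begin{proof}
Define on $\Omega$
\[
b=\left|\frac{k}{k+2\pi i}\right|\quad(\Im w\geq0),\qquad
b=\left|\frac{k}{k-2\pi i}\right|\quad(\Im w\leq0).
\]
Since the weights are positive, for $\Im w>0$ we have
\[
\Im k(w)>\Im\int_0^1\frac{dy}{y+w}=\arg(1+w)-\arg w>-\pi .
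\]
Together with $k(\bar w)=\overline{k(w)}$, this shows that $b<1$ on $\Omega$.

At a real point of $\Omega$, $k$ is real and $k'(w)=-\Delta_n[(y+w)^{-2}]<0$,
because the derivative of order $2n$ of $(y+w)^{-2}$ is positive. Near such a
point $\Im k$ and $\Im w$ therefore have opposite signs, which means that $b$
is the larger of the two numbers $|k/(k\pm2\pi i)|$.

Let $0<m<\nu$. Locally, $be^{ms}$ is the modulus of an analytic function or
the maximum of two such moduli. Hence it is subharmonic in $\Omega$. Its
upper limit on $[-1,0]$ is at most $1$. It tends to $0$ at infinity, since
$e^s=O(|w|)$ and exactness up to degree $2n-1$ gives $k(w)=O(|w|^{-\nu})$. By
the maximum principle $be^{ms}\leq1$, and letting $m\to\nu$ we get
\begin{equation}\label{schwarz}
b\leq e^{-\nu s}.
\end{equation}
Thus $|k|\leq e^{-\nu s}(|k|+2\pi)$, which is the assertion.
\end{proof}

\begin{remark}
Barrett's formula \cite{Barrett} gives $|k(w)|\sim2\pi e^{-\nu s}$ for fixed
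$w$ as $n\to\infty$, so the constant $2\pi$ cannot be lowered. The quotient
$b$ compares the errors with respect to two branches of $\ln(1+1/w)$. It is
modelled on the quotient $(\sqrt\lambda-r)/(\sqrt\lambda+r)$, a classical
tool for rational approximations $r$ of the square root \cite{Braess}. For
error bounds of related type for Markov functions see \cite{BBL}.
\end{remark}

Let $h(x)=x^2/(e^x-1)$ for $x>0$. Its derivative has the sign of
$2(1-e^{-x})-x$. So $h$ increases up to $x_0=1.59\ldots$, decreases
afterwards, and $h\leq x_0(2-x_0)<\frac23$.

\begin{proposition}\label{weighted}
For every $n\geq1$ and $\Re z>0$,
\[
|z\,\varepsilon(z)|\leq\frac{\pi}{6n^2\cos^2(\arg z)} .
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{kernel}, (\ref{ellipse}) and
$\cosh s-1\leq\frac12s^2e^s$,
\begin{equation}\label{hbound}
(|w|+\Re w)\,|k(w)|\leq\frac{\pi s^2}{e^{2ns}-1}
=\frac{\pi}{4n^2}\,h(2ns)\leq\frac{\pi}{6n^2}.
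\end{equation}
For $w=\pm iz$ we have $|w|+\Re w=|z|(1\mp\sin\arg z)$. It remains to average
the two resulting bounds for $|k(\pm iz)|$.
\end{proof}

\section{Bounds for operators}\label{S4}

There is an absolute constant $K$ such that
\begin{equation}\label{crouzeix}
\|r(T)\|\leq K\sup_{F(T)}|r|
\end{equation}
for every bounded operator $T$ on $\mathcal H$ and every rational function
$r$ without poles in $\overline{F(T)}$. One can take $K=1+\sqrt2$ \cite{CP},
and by the recent preprints \cite{Jin,LS} even $K=2$. Any admissible value
may be used below. For self-adjoint operators one can take $K=1$. It follows
that
\begin{equation}\label{transfer}
\|E_n(\cL)\|\leq K\sup_{\lambda\in\Sigma_\beta}|E_n(\lambda)| ,
\end{equation}
and that $\Sigma_\beta$ may be replaced by $F(\cL)$ if $\cL$ is bounded.

We include the routine verification. If $v=\cL u$ is a unit vector and
$\lambda=\langle\cL u,u\rangle/\|u\|^2$, then
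$1/\langle\cL^{-1}v,v\rangle=c\lambda$ with $c=(|\lambda|\|u\|)^{-2}\geq1$.
Hence $1/\mu\in\Sigma_\beta$ for all $\mu\in F(\cL^{-1})$. Replace the
integral in (\ref{split}) by a Riemann sum with positive nodes. The error
becomes a rational function of $\cL^{-1}$ with negative poles, and
(\ref{crouzeix}) applies with $T=\cL^{-1}$, or with $T=\cL$ in the bounded
case. The integrand is bounded on $(0,1]$ and Lipschitz on each $[\delta,1]$,
$\delta>0$, with constants independent of $\cL$. So the sums converge in
norm, and uniformly for scalars in $\Sigma_\beta$, and we may pass to the
limit.

\subsection{The error on the sector}

By (\ref{ellipse}), the size of $\varepsilon(z)$ is governed by
$p(z):=|z|-|\Im z|$.

\begin{proposition}\label{geometry}
The minimum of $p(\sqrt\lambda)$ over $\Sigma_\beta$ is $\gamma_\beta^2$,
where
\[
\gamma_\beta=\left(4\sin\theta\,\sin^3\frac{\pi-\theta}{3}\right)^{1/4},
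\qquad \theta=\pi\max\{\beta,\tfrac14\}.
\]
\end{proposition}

\begin{proof}
By symmetry let $\lambda=re^{i\phi}$ with $0\leq\phi<\theta$. Since
$\lambda\in\Sigma_{\theta/\pi}$, we have $r\sin(\theta-\phi)\geq\sin\theta$.
The concavity of $\ln\sin$ gives
\begin{equation}\label{jensen}
p(\sqrt\lambda)^2=4r\sin^4\frac{\pi-\phi}{4}
\geq4r\sin(\theta-\phi)\sin^3\frac{\pi-\theta}{3}\geq\gamma_\beta^4 .
\end{equation}
Equality holds exactly at the boundary point with $\phi=(4\theta-\pi)/3$.
\end{proof}

In particular $\gamma_\beta=1$ for $\beta\leq\frac14$, and $\gamma_\beta$
decreases to $2^{-1/4}$ as $\beta\to\frac12$.

We can now bound both terms of (\ref{scalar}). For the first, use
$\lambda^{-1/2}=z/\sqrt\tau$, $|\arg z|\leq\beta\pi/2$ and
Proposition~\ref{weighted}. For the second, use $|\lambda|\geq1$ and
Proposition~\ref{kernel}, noting that
$\cosh s(\pm i/z)-1\geq p(1/z)\geq\gamma_\beta^2/\sqrt\tau$. For all
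$n\geq1$, $\tau>0$ and $\lambda\in\Sigma_\beta$ we obtain
\begin{equation}\label{alltau}
|E_n(\lambda)|\leq\frac{1}{3n^2\sqrt\tau\cos^2(\beta\pi/2)}
+\frac{4}{e^{\nu\sigma}-1},\qquad
\sigma=\operatorname{arcosh}\Bigl(1+\frac{\gamma_\beta^2}{\sqrt\tau}\Bigr).
\end{equation}

\subsection{The choice of $\tau$ and the global error}

\begin{theorem}\label{main}
Let $\cL$ be regularly accretive and satisfy (\ref{sector}). For $n\geq2$ and
\[
\tau=\tau_n:=\left(\frac{\gamma_\beta\,n}{\sqrt2\,\ln n}\right)^4
\]
we have
\[
\|E_n(\cL)\|\leq K\left(c_\beta\frac{(\ln n)^2}{n^4}+\frac4{n^4-1}\right),
\qquad c_\beta=\frac{2}{3\gamma_\beta^2\cos^2(\beta\pi/2)}<2 .
\]
\end{theorem}

\begin{proof}
The first term in (\ref{alltau}) equals $c_\beta(\ln n)^2/n^4$. In the
second, $\sinh(\sigma/2)=(\ln n)/n\leq n^{-1/2}$, so that
$\cosh(\sigma/2)\leq1+1/(2n)=\nu/(2n)$. Hence
$\nu\sigma\geq2\nu\tanh(\sigma/2)\geq4\ln n$. Now apply (\ref{transfer}).
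\end{proof}

\begin{remark}\label{compare}
Let $\lambda_0=1+\tan^2(\beta\pi/2)e^{i\beta\pi}$. In our notation the
constants of \cite{DN} are
\begin{equation}\label{constants}
C_\beta=\Bigl(1-\sin\frac{\beta\pi}2\Bigr)^{1/2},\quad
G_\beta=p\bigl(\sqrt{\lambda_0}\bigr)^{1/2},\quad
H_\beta=\frac{2eC_\beta G_\beta}{|\lambda_0|^{1/4}},
\end{equation}
and the parameter chosen there is
\begin{equation}\label{taubar}
\bar\tau=\bigl(\sqrt2\,G_\beta\,n/W_n\bigr)^4,\qquad
W_ne^{W_n}=H_\beta\,n(n-1),\quad W_n\sim2\ln n .
\end{equation}
The point $\lambda_0$ is introduced in \cite{DN} as a rough substitute for
the worst point of the sector, so $G_\beta$ is an approximation from above to
$\gamma_\beta$. If the factor $G_\beta$ in $\bar\tau$ is replaced by
$\gamma_\beta$, the parameter becomes asymptotic to $\tau_n$. For it
$\nu\sigma=2W_n+o(1)$, and (\ref{alltau}) again gives the rate
$(\ln n)^2/n^4$. For $\beta=0$ the replacement changes nothing.
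\end{remark}

\section{Bounded operators}\label{S5}

For a bounded operator the exponent matters, so we first sharpen
(\ref{ellipse}).

\begin{proposition}\label{expo}
Let $\varphi(x)=1/(e^x-1)$. For $\Re z>0$,
\[
|\varepsilon(z)|\leq
2\pi\,\varphi\Bigl(\sqrt2\,\nu\min\bigl\{1,\sqrt{p(z)}\bigr\}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $q=\min\{1,p(z)\}$. By the triangle inequality and $\Re z\geq p(z)$,
\[
\cosh s(\pm iz)\geq p(z)+|1+i\Re z|\geq q+\sqrt{1+q^2}
\geq1+q+\frac{q^2}5\geq\cosh\sqrt{2q}.
\]
The last step follows from the Taylor series and $\cosh\sqrt2<2.2$. Now use
Proposition~\ref{kernel}.
\end{proof}

\begin{theorem}\label{bounded}
Let $\cL$ be bounded, with
$F(\cL)\subseteq\Sigma_\beta\cap\{|\lambda|\leq M\}$, $M\geq1$. Put
\[
\ell=\tfrac14\ln M,\qquad
Y=\sqrt{2C_\beta\gamma_\beta}\,\nu M^{-1/8},\qquad
B=\sqrt{Y^2+\ell^2}+\ell .
\]
If $n\geq M^{1/8}\sqrt{(1+\ell)/(2C_\beta)}$ and
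$\tau=(\sqrt2\,\gamma_\beta\nu/B)^4$, then
\[
\|E_n(\cL)\|\leq10\,K\,M^{-1/4}
\exp\left(-\sqrt{2C_\beta\gamma_\beta}\,(2n+1)M^{-1/8}\right).
\]
\end{theorem}

\begin{proof}
Let $A=B-2\ell$ and $X=\sqrt2\,\nu$, so that $AB=Y^2$. The assumption on $n$
has two consequences. First,
$A(A+2\ell)\geq4\gamma_\beta(1+\ell)\geq2\gamma_\beta(2\gamma_\beta+2\ell)$,
so $A\geq2\gamma_\beta>1.68>x_0$. Second, $X\geq2e^{\ell/2}$, so
$X(1-e^{-\ell})\geq2\ell$. Thus
$X(X-2\ell)\geq X^2e^{-\ell}\geq Y^2=B(B-2\ell)$, and $X\geq B$.

Let $\lambda\in F(\cL)$ and $z=\sqrt{\tau/\lambda}$. From
Proposition~\ref{geometry} and $p(z)\geq C_\beta^2|z|$ we get
\[
X\sqrt{p(1/z)}\geq B,\qquad
X\sqrt{p(z)}\geq x:=A\,(M/|\lambda|)^{1/4}\geq A .
\]
Since $h$ decreases on $[A,\infty)$,
\[
|\lambda|^{-1/2}\varphi(x)=\frac{h(x)}{A^2\sqrt M}
\leq\frac{\varphi(A)}{\sqrt M}=\frac{e^{-B}}{1-e^{-A}}\leq\frac54e^{-B}.
\]
Also $\varphi(X)\leq\varphi(B)\leq\frac54e^{-B}$. By Proposition~\ref{expo},
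each of the two terms of (\ref{scalar}) is therefore at most $5e^{-B}$ in
modulus. Finally $e^{-B}\leq M^{-1/4}e^{-Y}$, and (\ref{transfer}) applies
with $F(\cL)$ in place of $\Sigma_\beta$.
\end{proof}

\begin{remark}
One may take $M=\|\cL\|$. The threshold for $n$ is that of \cite{DN}, with
$M$ in place of the radius of the truncated sector. The approximate error
formula given there has $G_\beta$ in place of $\gamma_\beta$, $2n$ in place
of $2n+1$, and $4|\lambda_0|^{-1/4}$ in place of $10K$. We do not claim the
bound with those constants.
\end{remark}

\section{Conclusions}

Under assumption (\ref{sector}), both convergence rates of the method of
Denich and Novati follow from a single inequality for the Gauss--Legendre
remainder of $1/(y+w)$. That inequality needs only the positivity of the
weights, the classical remainder formula and the maximum principle. The
resulting bounds are explicit, so they guarantee a prescribed accuracy, in
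exact arithmetic, before any resolvent is computed.

\appendix

\section{The leading constant}\label{appA}

Both appendices use a classical formula. Let $P(y)=\prod_j(1-y/y_j)$ be the
shifted Legendre polynomial, for which $\sum_j1/y_j=-P'(0)=n(n+1)$. The rule
is exact for the polynomial $(1-P(y)^2/P(-w)^2)/(y+w)$, and therefore
\begin{equation}\label{markov}
k(w)=\frac1{P(-w)^2}\int_0^1\frac{P(y)^2}{y+w}\,dy .
\end{equation}

\begin{proposition}
For all sufficiently large $n$, Theorem~\ref{main} holds with $c_\beta$
replaced by $0.53/(C_\beta G_\beta)^2$. Since $0.53<4/e^2$, the right-hand
side of (\ref{DNest}) is an upper bound for $\|E_n(\cL)\|$ when $\tau=\tau_n$
and $n\geq n_0(\beta)$.
\end{proposition}

\begin{proof}
Put $\alpha=\beta\pi/2$.

\emph{The case $\beta\geq\frac14$.} Here $c_\beta$ is already small enough.
Let $a_1=\beta\pi-\arg\lambda_0$ and $a_2=(1-\beta)\pi/3\in[\pi/6,\pi/4]$.
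With $t=\tan\alpha\in[\sqrt2-1,1]$ we have
$\cot a_1=(1+t^4)/(2t)\in[0.877,1.25]$. So $0.67<a_1<0.855$ and
$|a_1-a_2|<\frac13$. As $\ln\sin x+2x^2$ is convex on $[\pi/6,\pi/2]$, the
loss in (\ref{jensen}) at the boundary point $\lambda_0$ is
\[
\ln\frac{G_\beta^4}{\gamma_\beta^4}
=\ln\frac{\sin^4((a_1+3a_2)/4)}{\sin a_1\sin^3a_2}
\leq\frac32(a_1-a_2)^2<\frac16 .
\]
Hence $c_\beta C_\beta^2G_\beta^2\leq\frac23e^{1/12}/(1+\sin\frac\pi8)<0.53$.

\emph{The case $\beta<\frac14$.} We first show that, for large $n$,
\begin{equation}\label{real}
z|\varepsilon(z)|\leq\frac12\cdot\frac{\pi}{4n^2}\qquad\text{for all }z>0 .
\end{equation}
Write $k=k(iz)$, $s=s(iz)$ and $x=2ns$. Then $\varepsilon(z)=-\Im k$ and
$z\leq\cosh s-1$.

Suppose that $\Im k=-v\leq0$. Squaring (\ref{schwarz}) and discarding the
terms in $\Re k$ gives $v\leq e^{-\nu s}(2\pi-v)$, that is,
$v\leq2\pi/(e^{\nu s}+1)$. Moreover $\cosh s-1\leq\frac14s^2(1+e^s)$ and
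$(1+e^s)(1+e^x)\leq2(1+e^{\nu s})$. So
$zv\leq\frac{\pi}{4n^2}\,x^2/(e^x+1)$, and the maximum of $x^2/(e^x+1)$ is
$0.48\ldots<\frac12$.

Suppose that $\Im k>0$. By (\ref{markov}), $k=|k|e^{-i\psi}$ with
$0\leq\psi\leq\frac\pi2+2n(n+1)z$. If $\psi\leq\frac{5\pi}4$, then
$\Im k\leq|k|/\sqrt2$, and (\ref{hbound}) gives (\ref{real}). Otherwise
$\cosh s-1>3\pi/(8n(n+1))$. As $3\pi>9$, this forces $x>3$ once $n$ exceeds
an absolute constant. Then (\ref{hbound}) gives (\ref{real}) because
$h(3)<\frac12$.

Now consider $\frac{4n^2}{\pi}z^{1+i}\varepsilon(z)$ in the sector
$0\leq\arg z\leq\frac\pi8$. It is analytic, and bounded by
Proposition~\ref{weighted}. On the two boundary rays its modulus is at most
$\frac12$ and $\frac23e^{-\pi/8}/\cos^2\frac\pi8<0.53$, respectively. By the
Phragm\'en--Lindel\"of principle and symmetry,
\[
|z\,\varepsilon(z)|\leq0.53\,e^{\alpha}\frac{\pi}{4n^2},\qquad
|\arg z|\leq\alpha .
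\]
Using this in place of Proposition~\ref{weighted} replaces $c_\beta$ by
$0.53\,e^\alpha$, since $\gamma_\beta=1$. Finally
$G_\beta^2\leq|\lambda_0|^{1/2}\leq1/\cos\alpha$, so
$C_\beta^2G_\beta^2\leq(1-\sin\alpha)/\cos\alpha\leq e^{-\alpha}$.
\end{proof}

\section{The parameter $\bar\tau$}\label{appB}

The equality case of (\ref{jensen}) shows that $G_\beta>\gamma_\beta$ for
$0<\beta\leq\frac14$, among other values. For such $\beta$ the parameter
(\ref{taubar}) misses the rate.

\begin{proposition}
If $G_\beta>\gamma_\beta$ and $\tau=\bar\tau$, there are
$\lambda\in\Sigma_\beta$ and $d<4$ such that $|E_n(\lambda)|=n^{-d+o(1)}$.
Hence $\|E_n(\cL)\|$ is not $O((\ln n)^2/n^4)$ if $\lambda$ is an eigenvalue
of $\cL$.
\end{proposition}

\begin{proof}
By (\ref{markov}), $k$ has no zero in $\Omega$ and has a zero of exact order
$\nu$ at infinity. At each point of $[-1,0]$ the lower limit of $|k|$ is at
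least $\pi$: we have $k\to\infty$ at $-1$, $0$ and the points $-y_j$, and
$|\Im k|\to\pi$ elsewhere. The maximum principle applied to $e^{-\nu s}/|k|$
gives
\begin{equation}\label{lower}
|k(w)|\geq\pi e^{-\nu s(w)} .
\end{equation}

Fix a nonreal $\lambda\in\Sigma_\beta$ with $p(\sqrt\lambda)<G_\beta^2$, and
put $g_\pm=(|\sqrt\lambda|\pm|\Im\sqrt\lambda|)^{1/2}$. At the two points
$\pm i\sqrt{\lambda/\bar\tau}$, in some order,
$\cosh s=1+g_\pm^2\bar\tau^{-1/2}+O(\bar\tau^{-1})$. By (\ref{taubar}),
$\nu s\sim4(g_\pm/G_\beta)\ln n$. Proposition~\ref{kernel} and (\ref{lower})
show that $|k|=n^{-4g_\pm/G_\beta+o(1)}$ at these points. As $g_-<g_+$, the
two values cannot cancel in (\ref{defs}). The remaining term
$\varepsilon(\sqrt{\bar\tau/\lambda})$ of (\ref{scalar}) is exponentially
small by Proposition~\ref{expo}. The claim follows with $d=4g_-/G_\beta$.
\end{proof}

\end{document}
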